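# Model-Free Semi-Supervised Clustering from Random Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saade, Krzakala, Lelarge and Zdeborová showed that partially labeled data can be clustered from $O(n)$ random pairwise comparisons when the similarities follow a block model. We ask what remains true when the similarities are arbitrary and only the sampling is random. The signal-to-noise ratio $\tau$ still makes sense, through the average margin by which each item prefers its own cluster. We give a linear-time local algorithm which, from an arbitrarily small fraction of labels, achieves an error arbitrarily close to $1/(2\tau)$ or smaller on every dataset with this margin. For bounded similarities, we show that the worst-case threshold is exactly $\tau=1$, and that the minimax error as $\tau\to\infty$ is $1+o(1)$ times that of a majority vote which knows all the other labels. No assumption is made on the rank, the spectrum or the eigenvectors of the similarity matrix.

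## 1 Introduction

Suppose that $n$ items are divided into two clusters, and that a fraction $\eta$ of them come with their label. Since computing all the pairwise similarities is expensive, each item is compared with only about $\alpha$ others, chosen at random. Saade, Krzakala, Lelarge and Zdeborová [1] proposed to spread the labels over the resulting sparse graph by a power iteration of the non-backtracking operator. They analyzed it on the labeled stochastic block model [2], where the similarities are independent and their law depends only on whether the two labels agree. In terms of a signal-to-noise ratio $\tau$ proportional to $\alpha$, they bounded the limiting error by $1/\tau$, and by an exponentially small quantity for bounded weights.

As they point out, none of the datasets in their experiments follows this model. A real similarity is a fixed function of two items, and it reflects many attributes besides the label. The sampling, on the other hand, is random by design. We ask whether this randomness is enough on its own, and we divide the question in two.

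The first part is how many comparisons are needed to beat random guessing. For a general bounded matrix, sparsification bounds of the type in [3, 4] give the right order of magnitude, but lose a constant factor. Sharp thresholds have come from the non-backtracking spectrum [5]. Stephan and Massoulié [6] and Bordenave, Coste and Nadakuditi [7] treat matrices of low rank or low stable rank with delocalized eigenvectors. Abbe, Li and Sly [8] treat a fixed bounded graphon with constant degrees and simple leading eigenvalues. These results need no labels, but they concern eigenvectors, and a given clustering need not be close to an eigenvector.

The second part is how small the error can be made. In block models, local algorithms with side information are studied in [9, 10, 11], and the optimal error exponent is that of a test which knows all the other labels [12, 13]. Robust algorithms [14, 15, 16] start from a sample of a block model and allow monotone changes or a limited amount of corruption. For arbitrary data, the natural hypothesis is that of Balcan, Blum and Srebro [17]: an item should be more similar, on average, to its own cluster than to the other one. Their classifier compares each item with labeled items. Under uniform sampling, a typical item takes part in no such comparison once $\alpha\eta$ is small.

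We answer both parts under a hypothesis of this kind alone. Our algorithm replaces the power iteration by one polynomial of the non-backtracking operator, which does not depend on the data. We show that for bounded similarities the worst dataset has the same threshold as the block model with $\pm1$ similarities and, at large $\tau$, the same error including the leading constant. To our knowledge, neither statement was known without structural assumptions.

## 2 Algorithm and guarantee

### 2.1 Algorithm for 2 clusters

Each item $i\in[n]$ has a label $\sigma_i=\pm1$, and each pair has a weight $w_{ij}=w_{ji}$, typically a centered similarity. We observe the weights on the edges of a graph $G\sim\mathcal G(n,\alpha/n)$, where $\alpha\ge1$. We also observe the labels on a set $\mathcal L$ which contains each item independently with probability $\eta\in(0,1)$. Given a scale $\Sigma>0$, specified in section 2.2, put $a_{ij}=w_{ij}/(\Sigma\sqrt\alpha)$.

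Let $\partial i$ be the set of neighbors of $i$. Messages are indexed by the pairs $i\to j$ with $j\in\partial i\cup\{\star\}$, where $\star$ is a dummy symbol, and we write $v_i$ for $v_{i\to\star}$. The non-backtracking operator is
$$(Bv)_{i\to j}=\sum_{l\in\partial i\setminus j}a_{il}\,v_{l\to i}.$$

For a real polynomial $P(z)=\sum_{k=1}^d c_kz^k$ with no constant term, let $P_k(z)=\sum_{j=k}^dc_jz^{j-k}$ and
$$R(\lambda)=(P(\lambda)-\lambda)^2+\sum_{k=1}^dP_k(\lambda)^2 .$$
We call $P$ an *$(\epsilon,\delta)$-filter* if
$$\sum_{k=1}^d|c_k|\le\delta\sqrt\eta\qquad\text{and}\qquad R(\lambda)\le(1+\epsilon)^2\ \text{ for all }\lambda\in[-\sqrt\alpha,\sqrt\alpha].\tag{1}$$
The first condition suppresses the noise caused by the scarcity of labels. The second bounds the squared bias plus the variance along an eigenvector of the data, whatever its eigenvalue.

**Lemma 1.** *For all $\epsilon,\delta\in(0,1/2]$, there is an explicit $(\epsilon,\delta)$-filter with $d\le C\sqrt\alpha\,\epsilon^{-2}\log\frac{\alpha}{\epsilon\delta\eta}$, where $C$ is an absolute constant.*

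The construction is given in section 3. Throughout, $\operatorname{sign}(0)=1$.

> **Algorithm 1: Filtered non-backtracking walk (2 clusters)**
>
> **Input:** the observed weights and labels, a filter $P$, a number of rounds $t_{\max}\geq1$, a width $b\ge0$.
>
> 1. **Initialize** the messages $h^{(0)}\leftarrow0$.
> 2. **Iterate** for $t=0,\dots,t_{\max}-1$:
>    - $r^{(t)}_{i\to j}\leftarrow\eta^{-1}\mathbf 1(i\in\mathcal L)\,(\sigma_i-h^{(t)}_{i\to j})$,
>    - $u^{(t+1)}\leftarrow Bh^{(t)}+P(B)r^{(t)}$,
>    - $h^{(t+1)}\leftarrow\operatorname{sign}(u^{(t+1)})$, entrywise.
> 3. **Output** $\hat\sigma_i\leftarrow\operatorname{sign}(u_i^{(t_{\max})}+b\,\xi_i)$, where the $\xi_i$ are independent with density $(1-|x|)_+$.

The first round is linear in the labels. Each later round takes a vote among the current guesses, and corrects its bias using the mistakes seen on $\mathcal L$. The expected cost is $O(d\,t_{\max}\,\alpha n)$ arithmetic operations.

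To see why a power iteration is not enough, let $z\in\{\pm1\}^n$ be another attribute of the items, with $\frac1n\sum_i\sigma_iz_i=c\in(0,1/8]$, and take $w_{ij}=\frac13\sigma_i\sigma_j+\frac23z_iz_j$. Every item prefers its own cluster, since $\frac1n\sum_jw_{ij}\sigma_i\sigma_j\ge1/4$. But the leading eigenvector is $z+t\sigma$, where $t\in(0,c)$ solves $t+2ct^2=c$. Even on the full matrix, the power iteration therefore ends up returning $z$, with error $(1-c)/2$.

Several ingredients have precedents. Weighted combinations of walk lengths are used for seeded clustering in [18]. Our filter is built from the optimal shrinkage function $\sqrt{x^2-4}$ of matrix denoising [19], and is suggested by the relation between Chebyshev polynomials and non-backtracking walks [20]. The correction step is a form of augmented inverse probability weighting [21], and residuals are propagated on graphs in [22].

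### 2.2 Setting and guarantee

A *dataset* is any label vector $\sigma$ together with any symmetric array $(w_{ij})_{i,j\in[n]}$. The main case is that of fixed numbers. To include the model of [1], we also allow the $(w_{ij})_{i\le j}$ to be independent random variables with arbitrary laws. The graph $G$, the set $\mathcal L$ and the weights are independent. We define the *margin* $\Delta_i$ of item $i$, and choose $\Sigma$, by
$$\Delta_i=\frac1n\sum_{j}\sigma_i\sigma_j\,\mathbb E[w_{ij}],\qquad \Sigma^2\ge\max_i\frac1n\sum_j\mathbb E[w_{ij}^2].\tag{2}$$
For $\Delta>0$, let $\nu(\Delta)$ be the fraction of items with $\Delta_i<\Delta$, and let
$$\tau=\frac{\alpha\Delta^2}{\Sigma^2}.$$
In the model of [1], all the margins have the same limit, as do all the row averages in (2), and $\tau$ is the ratio used there.

We measure the error on the unlabeled items,
$$\operatorname{err}=\frac1n\sum_i\mathbb P(\hat\sigma_i\ne\sigma_i\mid i\notin\mathcal L).$$
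Our benchmark is the *fully labeled vote* $V_i=\sum_{l\in\partial i}a_{il}\sigma_l$, which the algorithm cannot compute. It estimates the *score* $g_i=\sigma_i\sqrt\alpha\,\Delta_i/\Sigma$ with variance at most $1$. For weights $\pm1$ and $\Sigma=1$, this variance tends to $1$.

In the statements below,
$$\kappa=(1+\epsilon+\delta)^2,\qquad \rho=\frac{(3\alpha)^{2dt_{\max}+2}}{n}.$$
For fixed $\alpha,\epsilon,\delta,t_{\max}$ and the filter of lemma 1, we have $\rho\to0$ as $n\to\infty$, even if $\eta=n^{-c}$ for a small enough $c>0$. Our first result, proved in section 4, concerns a single round.

**Theorem 1.** *Run algorithm 1 on any dataset with an $(\epsilon,\delta)$-filter and $t_{\max}=1$. Let $\hat u_i$ be $u^{(1)}_i$ clipped to $[-\sqrt\alpha,\sqrt\alpha]$. Then*
$$\frac1n\sum_i\mathbb E(\hat u_i-g_i)^2\le\kappa+4\alpha\rho.\tag{3}$$
*Moreover, for any $\Delta>0$, the choice $b=\sqrt\tau$ gives*
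$$\operatorname{err}\le\nu(\Delta)+\frac{\kappa}{2\tau}+\rho.\tag{4}$$

Since $\kappa$ can be taken arbitrarily close to $1$, a vanishing fraction of labels gives the same mean-square guarantee as the fully labeled vote. The weights need not be bounded or centered.

When all the margins are at least $\Delta$, the bound (4) is half the limiting bound of [1]. It beats random guessing as soon as $\tau>1$, where the sufficient condition in [1] is $\tau>2/(1-\eta)$. The mean margin $\bar\Delta=\frac1n\sum_i\Delta_i$ is in fact enough for this purpose. By (3) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_i\mathbb E[\sigma_i\hat u_i]\ge\frac{\sqrt\alpha\,\bar\Delta}{\Sigma}-\sqrt{\kappa+4\alpha\rho}.$$
Random signs with means $\hat u_i/\sqrt\alpha$ therefore beat random guessing whenever $\sqrt\alpha\,\bar\Delta>\Sigma$, for $\kappa$ close enough to $1$.

The next theorem, proved in section 5, shows that further rounds bring the error down to the probability that the fully labeled vote is wrong or nearly tied.

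**Theorem 2.** *Run algorithm 1 on any dataset with a $(\frac1{20},\frac1{20})$-filter and $b=0$. Then*
$$\operatorname{err}\le\frac2n\sum_i\mathbb P(\sigma_iV_i\le6)+2^{-t_{\max}}+3\rho.\tag{5}$$
*If $|w_{ij}|\le1$ for all $i,j$, then for every $\Delta>0$ such that $\tau\ge36$,*
$$\operatorname{err}\le2\nu(\Delta)+2\exp\left[-\frac{(\sqrt\tau-6)^2}{2+2\Delta/(3\Sigma^2)}\right]+2^{-t_{\max}}+\rho.\tag{6}$$

The limiting exponent obtained in [1] for the block model is $\frac{\tau-1}6\min(1,\Sigma^2/\Delta)$. For large $\tau$, the exponent in (6) is more than twice as large.

We now turn to optimality. For $0<\Delta<1$, let $\mathcal D_n(\Delta)$ be the class of nonrandom datasets with $|w_{ij}|\le1$ and all margins at least $\Delta$. We take $\Sigma=1$, so that $\tau=\alpha\Delta^2$. The minimax error is
$$\mathcal E(\alpha,\Delta,\eta)=\limsup_{n\to\infty}\ \inf_{\hat\sigma}\ \sup_{\mathcal D_n(\Delta)}\operatorname{err},$$
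where the infimum is over all estimators, whatever their running time. For independent Poisson variables $X_\pm$ with means $\alpha(1\pm\Delta)/2$, put
$$\mathcal E_0=\mathbb P(X_+<X_-)+\tfrac12\,\mathbb P(X_+=X_-).$$
This is the limiting error of the fully labeled vote when the weights are $\pm1$ and the margins are $\Delta$.

**Theorem 3.**

*(a) For every $\eta$, we have $\mathcal E(\alpha,\Delta,\eta)\le1/(2\tau)$. If $\tau\le1$, then $\mathcal E(\alpha,\Delta,\eta)\to1/2$ as $\eta\to0$.*

*(b) There is an absolute constant $\tau_0$ such that, for all $\Delta\le1/2$, $\tau\ge\tau_0$ and $\eta\in(0,1)$,*
$$\mathcal E_0\le\mathcal E(\alpha,\Delta,\eta)\le(1+e^{-\tau/7})\,\mathcal E_0.$$
*The upper bound is achieved by algorithm 1, after rounding the weights randomly to $\pm1$.*

*(c) For every $\alpha\ge1$ and $\kappa'<1$, if $\eta$ is small enough and $n$ is large enough, no estimator satisfies $\frac1n\sum_i\mathbb E(\hat u_i-g_i)^2\le\kappa'$ on all nonrandom datasets with weights $\pm1$.*

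The proof is in section 6. Part (b) is uniform in $\Delta$, so it covers similarities that are individually very weak. It also shows that uniform sampling uses its budget well. Spending the same $\alpha n/2$ comparisons on pairs with one labeled item, in the manner of [17], would give each item about $\alpha/2$ votes when $\eta$ is small. Here each item effectively receives $\alpha$.

These results rely on the dataset being chosen before $G$. In the ordinary block model, even a monotone adversary who sees the graph can move the threshold [23]. We do not determine the exact minimax error at intermediate $\tau$. The remainder $\rho$ is small only for very large $n$, and we make no claim about practical sizes.

### 2.3 More than 2 clusters

Let $\sigma_i\in[q]$, and let $y^c$ be the indicator vector of cluster $c$. Compute $u^c=P(B)r^c$, where $r^c_{i\to j}=\eta^{-1}\mathbf 1(i\in\mathcal L)\,y^c_i$, and assign $i$ to a cluster maximizing $u^c_i$. The margins are now
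$$\Delta_i=\min_{c\ne\sigma_i}\frac1n\sum_j\mathbb E[w_{ij}]\,(y_j^{\sigma_i}-y_j^c).$$
We show at the end of section 4 that, with $t_{\max}=1$ in the definition of $\rho$,
$$\operatorname{err}\le\nu(\Delta)+\frac{2\kappa}\tau+\rho\tag{7}$$
for any number of clusters of any sizes. This procedure needs neither the deflation nor the $k$-means step of the multi-cluster algorithm of [1], for which no guarantee was given.

## 3 Proof of lemma 1

We need $P$ to be very small on the unit disc, and close to $\lambda-1/\lambda$ at real points $\lambda$ outside it. The classical substitution $x=z+1/z$ turns this into an approximation problem on an interval. All implied constants in this section are absolute.

Let $\gamma=c\,\epsilon^2$, where $c\le1$ is a small constant. Put $A=2\sqrt\alpha$ and $\omega=\gamma/A\le1/2$, and define
$$f(x)=\operatorname{sign}(x)\sqrt{(x^2-4)_+},\qquad f_\gamma(x)=f(x)\,\mathbf 1(|x|>2+2\gamma).$$
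Then $f(\lambda+1/\lambda)=\lambda-1/\lambda$ for $|\lambda|\ge1$. Since $f$ is concave on $[2,\infty)$, we have $|f_\gamma(x')-f(x)|=O(\sqrt\gamma)$ whenever $|x-x'|\le\gamma$.

Let $T_m$ be the Chebyshev polynomial of degree $m$. Let $\Theta\in[-\pi,\pi]$ be a random angle with density proportional to
$$T_m(1+\cos\theta-\cos\omega)^2 .$$
This expression is at most $1$ for $|\theta|\ge\omega$. For $|\theta|\le\omega/2$, the argument of $T_m$ is at least $1+\omega^2/3\ge\cosh(\omega/2)$, so the expression is at least $e^{m\omega}/4$. Hence
$$2A\,\mathbb P(|\Theta|>\omega)\le\beta:=16\pi A\,\omega^{-1}e^{-m\omega}.$$
Set $d=2m$. We can choose $m=O(\omega^{-1}\log\frac\alpha{\epsilon\delta\eta})$ so that $d^2\beta\le\gamma\delta\sqrt\eta$. This gives the announced degree.

The density of $\Theta$ is an even trigonometric polynomial of degree $d$. The formula
$$Q(A\cos\phi)=\mathbb E\,f_\gamma(A\cos(\phi-\Theta))$$
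therefore defines a polynomial $Q$ of degree at most $d$, which is odd because $f_\gamma$ is. When $|\Theta|\le\omega$, the argument of $f_\gamma$ is within $\gamma$ of $A\cos\phi$. Since $|f|\le A$ on $[-A,A]$, we obtain on this interval
$$|Q(x)-f(x)|=O(\sqrt\gamma),\qquad\text{and}\qquad|Q(x)|\le\beta\ \text{ if }|x|\le2+\gamma.\tag{8}$$

Define $P(z)=\sum_{k=1}^dc_kz^k$ by
$$Q(z+1/z)=P(z)+P(1/z).$$
There is no constant term because $Q$ is odd. The $c_k$ are Fourier coefficients of $Q(2\cos\theta)$, so $|c_k|\le\beta$. Thus $\sum_k|c_k|\le d\beta$, which gives the first condition in (1).

For $|\lambda|\le1$, the numbers $|P(\lambda)|$ and $|P_k(\lambda)|$ are at most $d\beta$. For $1<|\lambda|\le\sqrt\alpha$, we have $|\lambda+1/\lambda|\le A$ and
$$|P(\lambda)-Q(\lambda+1/\lambda)|\le d\beta,\qquad|P_k(\lambda)-\lambda^{-k}P(\lambda)|=\Big|\sum_{j<k}c_j\lambda^{j-k}\Big|\le d\beta.\tag{9}$$

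Suppose first that $|\lambda|\le1$ or $|\lambda+1/\lambda|\le2+\gamma$. Then $|\lambda|\le1+2\sqrt\gamma$, and $|P(\lambda)|$ and all the $|P_k(\lambda)|$ are at most $3d\beta$. Hence $\sqrt{R(\lambda)}\le1+O(\sqrt\gamma)$.

In the remaining case, $|\lambda|\ge1+\sqrt\gamma$, so that $\lambda^2/(\lambda^2-1)\le2/\sqrt\gamma$. Write $p=P(\lambda)$. By (9) and the triangle inequality,
$$\sqrt{R(\lambda)}\le\left[(p-\lambda)^2+\frac{p^2}{\lambda^2-1}\right]^{1/2}+d^{3/2}\beta .$$
Completing the square gives
$$(p-\lambda)^2+\frac{p^2}{\lambda^2-1}=1+\frac{\lambda^2}{\lambda^2-1}\Big(p-\lambda+\frac1\lambda\Big)^2 .$$
By (8) and (9), $p-\lambda+1/\lambda=O(\sqrt\gamma)$, so again $\sqrt{R(\lambda)}\le1+O(\sqrt\gamma)$. Taking $c$ small enough gives the second condition in (1). ∎

## 4 Proof of theorem 1

We compare the neighborhood of an item with a branching process in which every item is its own type. Under $\mathbb P_x$, the root has type $x\in[n]$. Each node has a Poisson($\alpha$) number of children, with independent uniform types. An edge between types $y$ and $y'$ carries an independent copy of $a_{yy'}$. A node of type $y$ has label $\sigma_y$, and each node is revealed independently with probability $\eta$.

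**Lemma 2.** *The marked tree of non-backtracking walks of length at most $D$ from $i$ in $G$ can be coupled with the generations $0,\dots,D$ under $\mathbb P_i$, so that they differ with probability at most $(3\alpha)^{2D+2}/n$. The same holds conditionally on the root being unrevealed.*

*Proof.* Explore both objects in breadth-first order. When a node of type $x$ is processed, its numbers of children of each type $y$ are independent Poisson($\alpha/n$) variables.

If $y$ has not yet appeared, the pair $(xy)$ has not been examined in $G$. We couple its edge indicator with the Poisson variable, with failure probability at most $(\alpha/n)^2$. If $y$ has appeared, we declare failure when a child of type $y$ or a new edge $(xy)$ is found. This has probability at most $2\alpha/n$. Until a failure, all types are distinct, so the weights and the revealed nodes can be taken to agree.

Let $K$ be the total size of the generations $0,\dots,D$. The failure probability is at most $\mathbb E[K(\alpha^2+2\alpha K)]/n\le3\alpha^2\,\mathbb E[K^2]/n$. The size of generation $l$ has second moment at most $(l+1)\alpha^{2l}$, so $\mathbb E[K^2]\le(D+1)^3\alpha^{2D}$. Finally, $3(D+1)^3\le9^{D+1}$. ∎

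The output at $i$ depends only on $\xi_i$ and on the walks of length at most $D=dt_{\max}$. Up to an event of probability $\rho$, we may therefore work on the tree.

There, a *message* is a square-integrable function $Y$ of a rooted marked tree. The message $BY$ is the sum, over the children of the root, of the edge weight times the value of $Y$ on the child's subtree. A vector of $\mathbb R^n$ is viewed as a message that depends only on the type of the root. We write
$$\bar Y_x=\mathbb E_x[Y],\qquad Y^\circ=Y-\bar Y,\qquad\|Y\|^2=\frac1n\sum_x\mathbb E_x[Y^2]=\|\bar Y\|^2+\|Y^\circ\|^2 .$$

Let $M$ be the symmetric matrix with entries $\frac\alpha n\mathbb E[a_{xy}]$, so that $g=M\sigma$. By (2), the symmetric matrix with entries $\frac\alpha n\mathbb E[a_{xy}^2]$ has row and column sums at most $1$. The Cauchy–Schwarz inequality then gives $\sum_y|M_{xy}|\le\sqrt\alpha$. Hence the eigenvalues of $M$ and the entries of $g$ lie in $[-\sqrt\alpha,\sqrt\alpha]$.

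Under $\mathbb P_x$, the message $BY$ is a compound Poisson variable, with mean $(M\bar Y)_x$ and variance $\frac\alpha n\sum_y\mathbb E[a_{xy}^2]\,\mathbb E_y[Y^2]$. Averaging over $x$, we obtain
$$\overline{BY}=M\bar Y,\qquad\|(BY)^\circ\|\le\|Y\|.\tag{10}$$
These are the moment recursions of [1] with $n$ types. They are applied to eigenvectors in [5, 6, 7]. Here we apply them to a whole polynomial at once.

**Lemma 3.** *Let $P$ be an $(\epsilon,\delta)$-filter and let $\chi$ be the indicator that the root is revealed. If the message $Y$ does not depend on $\chi$, then*
$$\big\|P(B)(\eta^{-1}\chi Y)-M\bar Y\big\|\le(1+\epsilon)\|\bar Y\|+\delta\|Y\|.$$

*Proof.* Put $r=\eta^{-1}\chi Y$. Then $\bar r=\bar Y$ and $\|r^\circ\|\le\|r\|=\|Y\|/\sqrt\eta$. We treat $r^\circ$ and $\bar Y$ separately.

By (10), $B$ maps centered messages to centered messages without increasing their norm. Thus
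$$\|P(B)r^\circ\|\le\sum_k|c_k|\,\|r^\circ\|\le\delta\|Y\|.$$

Next, let $W_0=P(B)\bar Y$ and $W_k=P_k(B)\bar Y$ for $1\le k\le d$. With $c_0=0$, we have $W_k=c_k\bar Y+BW_{k+1}$ for $0\le k<d$, and $W_d^\circ=0$. By (10),
$$\|W_k^\circ\|^2\le\|W_{k+1}\|^2=\|P_{k+1}(M)\bar Y\|^2+\|W_{k+1}^\circ\|^2 .$$
Summing over $k$ and adding the squared bias gives
$$\|W_0-M\bar Y\|^2\le\|(P(M)-M)\bar Y\|^2+\sum_{k=1}^d\|P_k(M)\bar Y\|^2=\frac1n\bar Y^{\mathsf T}R(M)\bar Y.$$
By (1) and the spectral theorem, this is at most $(1+\epsilon)^2\|\bar Y\|^2$. The triangle inequality concludes the proof. ∎

Since $P(0)=0$, each $u^{(t)}$ is of the form $BW$ for some message $W$. Consequently, neither $u^{(t)}$ nor $h^{(t)}$ depends on $\chi$. In particular, conditioning on an unrevealed root does not change the error on the tree.

Lemma 3 with $Y=\sigma$ shows that $Z=u^{(1)}-g$ satisfies $\|Z\|^2\le\kappa$. Clipping can only reduce the distance to $g$, and it bounds the squared distance by $4\alpha$ when the coupling fails. This proves (3).

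The density of $\xi$ is at most $(1+x)_+$, so $\mathbb P(\xi\le-1+s)\le s^2/2$ for all $s\ge0$. If $\Delta_x\ge\Delta$, then $\sigma_xg_x\ge\sqrt\tau$. With $b=\sqrt\tau$, an error then requires $\sigma_x\xi\le-1+|Z|/\sqrt\tau$. As $\xi$ is symmetric and independent of $Z$, this has probability at most $\mathbb E_x[Z^2]/(2\tau)$. Averaging over $x$ proves (4). ∎

For $q$ clusters, lemma 3 gives $\sum_c\|u^c-My^c\|^2\le\kappa\sum_c\|y^c\|^2=\kappa$. If a root with margin at least $\Delta$ is misclassified, then two of the errors $u^c-My^c$ differ by at least $\sqrt\tau$. Their squares sum to at least $\tau/2$, and (7) follows from Markov's inequality.

## 5 Proof of theorem 2

On the tree, the fully labeled vote is $V=B\sigma$. Define the error of the filter in round $t$ by
$$Z_t=P(B)r^{(t)}-M(\sigma-\bar h^{(t)}).$$
Since $h^{(t)}$ does not depend on $\chi$, lemma 3 applies to $Y=\sigma-h^{(t)}$, even though every round reuses the same graph and labels. It gives
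$$\|Z_t\|\le(1+\epsilon)\|\sigma-\bar h^{(t)}\|+\delta\|\sigma-h^{(t)}\|.\tag{11}$$
By the definition of $u^{(t+1)}$ and (10),
$$u^{(t+1)}=V-\big(B(\sigma-h^{(t)})\big)^\circ+Z_t.\tag{12}$$

Let $\bar e_t=\frac14\|\sigma-h^{(t)}\|^2$. Then $\bar e_0=1/4$, and for $t\ge1$ this is the error probability of $h^{(t)}$, averaged over the type of the root. With $\epsilon=\delta=1/20$, equations (10)–(12) yield
$$\|u^{(t+1)}-V\|^2\le(2.1)^2\,\|\sigma-h^{(t)}\|^2\le18\,\bar e_t .$$
If $h^{(t+1)}$ is wrong at a root of type $x$, then $\sigma_xV\le6$ or $|u^{(t+1)}-V|>6$. Writing $\Pi=\frac1n\sum_x\mathbb P_x(\sigma_xV\le6)$, we get $\bar e_{t+1}\le\Pi+\bar e_t/2$ from Markov's inequality. Therefore
$$\operatorname{err}\le2\Pi+2^{-t_{\max}}+\rho.$$
By lemma 2, $\Pi$ is within $\rho$ of its counterpart on $G$, which proves (5).

Suppose now that $|w_{ij}|\le1$ and $\Delta_x\ge\Delta$. Under $\mathbb P_x$, the compound Poisson variable $\sigma_xV$ has mean at least $\sqrt\tau$, variance at most $1$, and jumps bounded by $J=1/(\Sigma\sqrt\alpha)$. Bernstein's inequality gives
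$$\mathbb P_x(\sigma_xV\le6)\le\exp\left[-\frac{(\sqrt\tau-6)^2}{2+2J\sqrt\tau/3}\right].$$
Since $J\sqrt\tau=\Delta/\Sigma^2$, this proves (6). ∎

## 6 Proof of theorem 3

### 6.1 Lower bounds

Draw independent uniform labels, and set $w_{ij}=\sigma_i\sigma_j\zeta_{ij}$, where the $(\zeta_{ij})_{i\le j}$ are independent signs with mean $\Delta'$. We view the outcome as a nonrandom dataset. If $\Delta'>\Delta$, Hoeffding's inequality shows that it belongs to $\mathcal D_n(\Delta)$ with probability $1-o(1)$. The minimax error is thus at least the Bayes error under this prior, minus $o(1)$.

If all the labels except $\sigma_i$ are revealed, the Bayes rule is the sign of $V_i$, with ties broken at random. Letting $n\to\infty$ and then $\Delta'\downarrow\Delta$ gives $\mathcal E\ge\mathcal E_0$, the lower bound in (b).

For (a) and (c), we use the information-percolation inequality of Polyanskiy and Wu [24] (see also [25]). It concerns any fixed graph with independent uniform labels and edge observations $\sigma_i\sigma_j\zeta_{ij}$ as above. For a vertex $i$ and a set $\mathcal L$, the mutual information between $\sigma_i$ and the pair formed by $\sigma_{\mathcal L}$ and the edge observations is at most $\log 2$ times the probability that $i$ is connected to $\mathcal L$ when each edge is kept independently with probability $\Delta'^2$.

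Let $m_i$ be the posterior mean of $\sigma_i$. By Pinsker's inequality, this mutual information is at least $\mathbb E[m_i^2]/2$. After averaging over $G$, the kept edges form a $\mathcal G(n,\alpha\Delta'^2/n)$. Let $K'$ be the total size of a Poisson branching process with mean offspring $\alpha\Delta'^2$. For every integer $k$, we obtain
$$\limsup_{n\to\infty}\mathbb E[m_i^2\mid i\notin\mathcal L]\le2\log2\,\big(\mathbb P(K'>k)+k\eta\big).\tag{13}$$

The Bayes error is $\frac12(1-\mathbb E[|m_i|\mid i\notin\mathcal L])$. Suppose that $\tau\le1$, and let $\Delta'\downarrow\Delta$, then $\eta\to0$, then $k\to\infty$. The right side of (13) tends to $0$, which proves the second claim of (a). The first claim follows from (4) by letting $n\to\infty$ and then $\epsilon,\delta\to0$.

For (c), take $\Delta'=\alpha^{-1/2}$, so that $\mathbb E(g_i-\sigma_i)^2\le\alpha/n$. Every estimator satisfies
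$$\mathbb E(\hat u_i-\sigma_i)^2\ge(1-\eta)\big(1-\mathbb E[m_i^2\mid i\notin\mathcal L]\big).$$
By (13), the right side is arbitrarily close to $1$ for small $\eta$ and large $n$. This proves (c).

### 6.2 The upper bound in (b)

Replace each weight by an independent random sign with the same mean. The margins are unchanged, and $|a_{xy}|=\alpha^{-1/2}$. Run algorithm 1 with
$$\epsilon=\tfrac1{20},\qquad\delta=\mathcal E_0,\qquad t_{\max}=2+\lceil\log_2(1/\mathcal E_0)\rceil,\qquad b=\alpha^{-1/2}.$$
These parameters do not depend on $n$, so it suffices to bound the error on the tree. Put $\Lambda=10\sqrt\tau$. The Chernoff bound gives $\mathcal E_0\le e^{-\alpha(1-\sqrt{1-\Delta^2})}\le e^{-\tau/2}$.

**The vote near zero.** We first show that, for $\tau\ge1$, every type $x$ and every real $s$,
$$\mathbb P_x(\sigma_xV+b\xi\le s)\le\mathcal E_0\,e^{\Lambda s_+}.\tag{14}$$
The variable $\sqrt\alpha\,\sigma_xV$ is a difference of independent Poisson variables with means $\alpha(1\pm\Delta_x)/2$. It stochastically dominates $S=X_+-X_-$, so it is enough to treat $S$.

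Let $\mu_\pm=\alpha(1\pm\Delta)/2$, $p(j)=\mathbb P(S=j)$ and $F(j)=\mathbb P(S\le j)$. Summing the Poisson identity $jp(j)=\mu_+p(j-1)-\mu_-p(j+1)$ over $j\le k$ gives
$$\mathbb E[S\,\mathbf 1(S\le k)]=\mu_+F(k-1)-\mu_-F(k+1).\tag{15}$$
For $k\le0$ the left side is nonpositive, so $F(k-1)\le(\mu_-/\mu_+)F(k+1)$. Hence
$$\mathbb E[(-S)_+]=\sum_{j\le-1}F(j)\le\frac{2F(-1)}{1-\mu_-/\mu_+}\le\frac{3F(-1)}{2\Delta}.$$
Equation (15) also gives $\mu_-p(k+1)\le\alpha\Delta F(k)+\mathbb E[(-S)_+]$. Since $\mu_-\ge\alpha/4$, we obtain for $k\ge-1$
$$p(k+1)\le(4+6/\tau)\,\Delta F(k)\le10\Delta F(k).$$

Write $\xi=\xi'+\xi''$, with $\xi',\xi''$ independent and uniform on $[-\frac12,\frac12]$. On $[k+\frac12,k+\frac32]$, the distribution function of $S+\xi'$ has slope $p(k+1)$ and is at least $F(k)$. Its logarithmic derivative is therefore at most $10\Delta$ on $[-\frac12,\infty)$. Averaging over $\xi''$, we get for $y\ge0$
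$$\mathbb P(S+\xi\le y)\le e^{10\Delta y}\,\mathbb P(S+\xi\le0)=e^{10\Delta y}\,\mathcal E_0 .$$
Taking $y=\sqrt\alpha\,s_+$ proves (14).

**The error of the filter.** For $t\ge1$, let $e_t(x)=\mathbb P_x(h^{(t)}\ne\sigma_x)$. Then $\|\sigma-\bar h^{(t)}\|=2\|e_t\|$, and (11) gives
$$\|Z_t\|\le3\|e_t\|+2\mathcal E_0.\tag{16}$$
Thus $\|Z_t\|^2$ is quadratic in the error probabilities. This is what will make it negligible compared with $\mathcal E_0$.

Fix the type $x$ of the root. Let $N$ be the contribution to $\sigma_xV$ of the children at which $h^{(t)}$ is wrong, minus its mean, and let $U=\sigma_xV-N$. By Poisson thinning, $U$ and $N$ are independent. The variable $N$ is a centered compound Poisson variable, with jumps $\pm\alpha^{-1/2}$ and variance $\frac1n\sum_ye_t(y)\le\|e_t\|$. Equation (12) becomes
$$\sigma_xu^{(t+1)}=\sigma_xV-2N+\sigma_xZ_t=U-N+\sigma_xZ_t.\tag{17}$$

An error in round $t+1$ requires $\sigma_xV\le16$, or $|N|\ge4$, or $|Z_t|\ge8$. Since $|b\xi|\le1$, the first event has probability at most $\theta:=\mathcal E_0e^{17\Lambda}$ by (14). The second has probability at most $\|e_t\|/16$. For the third,
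$$\frac1n\sum_x\mathbb P_x(|Z_t|\ge8)^2\le\frac1n\sum_x\mathbb P_x(|Z_t|\ge8)\le\frac{\|Z_t\|^2}{64}.$$
The triangle inequality and (16) give
$$\|e_{t+1}\|\le\theta+\frac{\|e_t\|}{16}+\frac{3\|e_t\|+2\mathcal E_0}8\le\frac54\theta+\frac12\|e_t\|.$$
Starting from $\|e_1\|\le1$, we conclude that at $t=t_{\max}-1$,
$$\|e_t\|\le4\theta,\qquad\|Z_t\|\le14\,\theta.\tag{18}$$

**The last round.** Keep $t=t_{\max}-1$, and set $s=e^{-\tau/6}$. All implied constants below are absolute. We have $\theta\le e^{-\tau/2+O(\sqrt\tau)}$, so for large $\tau$ Chebyshev's inequality gives $\mathbb P_x(N\le s)\ge1-4\theta/s^2>0$. By independence and (14), for every real $y$,
$$\mathbb P_x(U+b\xi\le y)\;\mathbb P_x(N\le s)\le\mathbb P_x(\sigma_xV+b\xi\le y+s)\le\mathcal E_0\,e^{\Lambda(|y|+s)}.$$

By (17), a final error requires $|Z_t|>s$ or $U+b\sigma_x\xi\le N+s$. We condition on $N$, use the symmetry of $\xi$, and apply the last display with $y=N+s$. This gives
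$$\mathbb P_x(\hat\sigma\ne\sigma_x)\le\mathbb P_x(|Z_t|>s)+\mathcal E_0\,\frac{e^{2\Lambda s}\,\mathbb E_x[e^{\Lambda|N|}]}{1-4\theta/s^2}.\tag{19}$$

The jumps of $2\Lambda N$ have size $20\Delta\le10$. Hence $\log\mathbb E_x[e^{\pm2\Lambda N}]=O(\Lambda^2\theta)=O(1)$, and the Cauchy–Schwarz inequality gives
$$\mathbb E_x[e^{\Lambda|N|}]\le1+\Lambda\,\mathbb E_x\big[|N|e^{\Lambda|N|}\big]=1+O(\Lambda\sqrt\theta).$$
The fraction in (19) is therefore at most $1+e^{-\tau/6+O(\sqrt\tau)}$. By (18), the average over $x$ of the first term in (19) is at most
$$\frac{196\,\theta^2}{s^2}=\mathcal E_0\cdot\frac{196\,\mathcal E_0\,e^{34\Lambda}}{s^2}\le\mathcal E_0\,e^{-\tau/6+O(\sqrt\tau)}.$$
The error is thus at most $(1+e^{-\tau/7})\,\mathcal E_0$ once $\tau$ exceeds an absolute constant. ∎
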